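# THE PRICE OF MONOTONE EDGE EXPLANATIONS IN COMPOSITIONAL GRAPH MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional graph models explain an edge by attributing it to a latent archetype. In the recent Archetypal Compositional Edge model (ACE), this attribution is monotone: raising an endpoint's membership in an archetype can only favor that archetype. We determine the worst-case cost of this guarantee to within a factor of $9/8$. Suppose that every edge has one of $r$ types and that $n$ archetypes are named after the types, equally many for each. Consider any network in which each type partitions the nodes into cliques of size $g$. We prove that every monotone attribution rule that abstains on exact ties fails on at least a fraction $\frac89\cdot\frac{r-1}{2n}-\frac1g$ of its edges, however many unnamed archetypes are added. Conversely, on every typed graph, ACE has parameters with error at most $\frac{r-1}{2n}$, using a number of unnamed archetypes linear in the maximum degree. This value is exactly the worst-case optimum when there are two types or one archetype per type. With one archetype per type, the best guaranteed accuracy is therefore $\frac12+\frac1{2r}$, and ACE attains it, whereas shared membership alone guarantees only $\frac1r$. The results concern what the models can represent, rather than what training finds.

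## 1 INTRODUCTION

The nodes of a network often take part in several kinds of relationship at once. A person has relatives, colleagues, and classmates, so the kind of a tie is a property of the pair (Ahn et al., 2010). A self-explainable graph model should be able to report this property. Most such models store their parameters at the nodes, however, and must assemble the explanation of an edge from the memberships of its two endpoints.

The established way to do so divides an edge among archetypes in proportion to the products of the endpoints' memberships (Ball et al., 2011). ACE (Anonymous, 2026) multiplies each product by the endpoints' Aitchison agreement over the other archetypes. Its authors show that this complement term distinguishes two pairs of compositions with the same products and the same full distance (their Theorem 3.1). They also show that the resulting allocation responds monotonically to membership interventions (their Theorem 3.2). The first result gives an explanation some freedom from its endpoints, and the second ties it to them. It has remained open how much accuracy the complement can add, and how much more a better monotone design could achieve.

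Ranked voting provides a way to answer both questions. Each node ranks the archetypes by membership, and an edge becomes an election with two voters. A monotone rule cannot elect an archetype if both voters prefer some other one. A node must cast the same ballot on all of its edges, so this restriction forces errors whenever nodes have ties of many kinds. In the other direction, the complement term lets archetypes that receive almost no allocation decide which voter carries more weight on each edge.

We consider $r$ edge types and $n$ named archetypes, and make four contributions. **(i)** On every network whose types partition the nodes into cliques of size $g$, all monotone rules that abstain on exact ties have error at least $\frac{4(r-1)}{9n}-\frac1g$. **(ii)** With equally many names per type and enough unnamed archetypes, ACE achieves error at most $\frac{r-1}{2n}$ on every typed graph. **(iii)** On graphs of large mean degree with random types, shared membership stays at chance, and the number of archetypes in our construction is optimal up to a logarithm for regular graphs and fixed $r,n$. **(iv)** The value $\frac{r-1}{2n}$ is the exact worst-case error of monotone explanation when $n=r$ or $r=2$, and is asymptotically exact as $r\to\infty$ with $n/r$ fixed.

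## 2 RELATED WORK

Limits of node embeddings have mostly been studied through their dimension. Low-rank models have difficulty with triangles and communities (Seshadhri et al., 2020; Stolman et al., 2022), although a modified decoder can reconstruct sparse graphs exactly (Chanpuriya et al., 2020). Xu et al. (2014) give a statistical barrier to inferring edge labels in sparse graphs. Our lower bound for monotone rules holds in every dimension and with every label observed. Axiomatic impossibility results are known for node embedding (Roddenberry et al., 2021) and feature attribution (Bilodeau et al., 2024), under different axioms. The closest work is ACE (Anonymous, 2026), which builds on the compositional embeddings of Nakis et al. (2026). It separates the complement term from shared membership on two pairs of nodes, and gives no bound on the accuracy of explanations over a graph. Several of our tools are classical. Deriving unanimity from monotonicity is an idea from social choice (Arrow, 1951). For two uniformly random rankings, the expected size of the Pareto frontier is a harmonic number (Barndorff-Nielsen & Sobel, 1966), whereas we need bounds for arbitrary distributions. We obtain them from Turán's theorem and from reciprocal weights in the spirit of the Caro–Wei bound (Alon & Spencer, 2016). Our construction uses orthogonal unit-distance representations (Maehara & Rödl, 1990) and the standard decomposition of a complete graph into double stars. Our counting argument follows Alon et al. (1985).

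## 3 PROPOSED FRAMEWORK

**Preliminaries.** A *typed graph* is a simple graph $(V,E)$ with $N$ nodes and $m\ge1$ edges, in which each edge $ij$ has a type $a_{ij}\in[r]=\{1,\dots,r\}$, where $r\ge2$. Its mean degree is $\bar d=2m/N$. Its *degeneracy* $\Delta$ is the least number such that, in some ordering, every node has at most $\Delta$ earlier neighbors. It is at most the maximum degree. We write $\phi_c$ for the smallest fraction of edges that lie within classes when $V$ is divided into at most $c$ classes. A random division shows that $\phi_c\le1/c$.

Node $i$ carries a composition $\mathbf z_i$ in the open simplex $\mathcal S^{K-1}$ of positive vectors in $\mathbb R^K$ with unit sum, where $K\ge3$. The closure $\mathcal C$ rescales a positive vector to unit sum, and $\circ$ is the componentwise product.

**Channels.** Let $\mathbf b_{ij}$ be the vector $\log\mathbf z_i-\log\mathbf z_j$, centered to have sum zero. With node activities $\gamma_i\in\mathbb R$, ACE is defined by

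$$
D_{ij,k}^2=\|\mathbf b_{ij}\|_2^2-\frac{K}{K-1}b_{ij,k}^2,\qquad
\lambda_{ij,k}=e^{\gamma_i+\gamma_j}z_{ik}z_{jk}e^{-D_{ij,k}}. \tag{1}
$$

Here $D_{ij,k}$ is the Aitchison distance between the endpoints after part $k$ is deleted. Edges appear independently with odds $\Lambda_{ij}=\sum_k\lambda_{ij,k}$, and channel $k$ receives the allocation $\omega_k(i,j)=\lambda_{ij,k}/\Lambda_{ij}$. If the distance factor is omitted, or is common to all channels, the allocation becomes the Hadamard closure $\mathcal C(\mathbf z_i\circ\mathbf z_j)$.

**Named archetypes.** An allocation becomes an explanation once archetypes are given meanings. A *naming* consists of disjoint nonempty sets $A_1,\dots,A_r\subseteq[K]$, where the archetypes in $A_a$ stand for type $a$. Their union $A$ has $n$ elements. The naming is *balanced* if every $A_a$ has the same size $s$, so that $n=sr$. The other $K-n$ archetypes are *auxiliary*. They may influence an explanation but cannot serve as one.

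An *attribution rule* is a map $\alpha:\mathcal S^{K-1}\times\mathcal S^{K-1}\to A\cup\{\bot\}$, where $\bot$ means abstention. Edge $ij$ is *explained* if $\alpha(\mathbf z_i,\mathbf z_j)\in A_{a_{ij}}$. The error, written $\mathrm{err}$, is the fraction of edges that are not explained. The *ACE rule* and the *Hadamard rule* return the named archetype with the largest allocation, and abstain if it is not unique. Ties must count as errors, since uniform compositions would otherwise explain everything.

**Monotone rules.** *Raising* archetype $k$ replaces a composition $\mathbf x$ by $\mathcal C(\mathbf x\circ\exp(t\mathbf e_k))$ for some $t\ge0$. We call a rule *monotone* if it satisfies two conditions.

- **(M1)** If $\alpha(\mathbf x,\mathbf y)=k\in A$, the output is still $k$ after $k$ is raised at either endpoint.
- **(M2)** If $x_k=x_l$ and $y_k=y_l$ for distinct $k,l\in A$, then $\alpha(\mathbf x,\mathbf y)\ne k$.

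The Hadamard rule is monotone, and so is the ACE rule. For the latter, (M2) holds by symmetry. Raising $k$ adds $t$ to $\log(x_k/x_l)$, fixes $D_k$, and changes $D_l$ by at most $t\sqrt{(K-2)/(K-1)}$, so $\omega_k/\omega_l$ cannot decrease (Anonymous, 2026, equation 30).

More generally, consider any allocation that commutes with permutations of the archetypes and in which raising $k$ never lowers $\omega_k$. Reporting $k\in A$ when $\omega_k>1/2$ is then a monotone rule. Our lower bounds for monotone rules even allow a separate rule for each edge, chosen with knowledge of all the types.

**The cost of monotonicity.** A *group multiplex* with group size $g\ge2$ is a typed graph in which the edges of each type form disjoint cliques of size $g$ that cover $V$. For example, every person has one household, one workplace, and one school class, and no two people share more than one of these.

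**Theorem 3.1** (Error of monotone explanations)**.** *On every group multiplex, for every $K$, every naming with $n$ named archetypes, all compositions, and all monotone rules,*

$$
\mathrm{err}\ \ge\ \beta_r\,\frac{r-1}{2n}-\frac1g,\qquad
\beta_r=\frac{2}{r(r-1)^2}\Big(\sum_{j=1}^{r-1}\sqrt j\Big)^2. \tag{2}
$$

*Moreover, $\beta_2=1$, and $\beta_r\ge8/9$ for every $r$.*

The bound applies to each such network individually, and auxiliary archetypes do not enter it (proof in Appendix A).

**Explanations supplied by the complement.** Auxiliary archetypes cannot affect the Hadamard rule. In ACE they change the norm $\|\mathbf b_{ij}\|_2$ in equation 1, and the named channels react to this change at different rates. The norm can be adjusted separately on each edge. The next result shows that this one number is enough to select among all $r$ types.

**Theorem 3.2** (Prescribed explanations)**.** *Fix a typed graph, an integer $s\ge1$, a division of its nodes into at most $2s$ classes, and $0<\eta<1/2$. For every $K\ge n+2\Delta+1$ and every balanced naming with $n=sr$, there are ACE compositions with the following properties.*

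1. *On every edge between different classes, one archetype in $A_{a_{ij}}$ receives allocation at least $1-\eta$. The same holds on at least a fraction $1/r$ of the other edges.*
2. *On every node pair, the auxiliary archetypes together receive allocation at most $\eta$.*

*In particular, the ACE rule achieves*

$$
\mathrm{err}\ \le\ \Big(1-\frac1r\Big)\phi_{2s}\ \le\ \frac{r-1}{2n}. \tag{3}
$$

*If $K\ge n+2N-1$, the compositions and activities can also be chosen so that ACE generates exactly the graph $(V,E)$ with probability at least $1-\eta$.*

Thus, on every group multiplex with a balanced naming, ACE comes within a factor $9/8$ of the best monotone rule, apart from the term $1/g$ (proof in Appendix B).

**Graphs with random types.** Random types show how the achievable error depends on the graph, and which ingredients of the construction are necessary. Write

$$
\psi(p)=\sqrt{\frac{1+p\log(220\,p\,\bar d)}{\bar d}}.
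$$

**Theorem 3.3** (Lower bounds under random types)**.** *Fix a graph with $\bar d\ge1$ and a balanced naming with $n=sr$. Draw the edge types independently and uniformly. Each of the following holds with probability at least $1-e^{-N}$, simultaneously for all compositions.*

1. *For every $K$, all monotone rules have $\mathrm{err}\ge\frac12\phi_{2s}-\psi(n)$.*
2. *For every $K$, the Hadamard rule has $\mathrm{err}\ge1-\frac1r-\psi(n)$.*
3. *For a value of $K$ fixed in advance, the ACE rule has $\mathrm{err}\ge1-\frac1r-\psi(K)$.*

For fixed $n$, the term $\psi(n)$ vanishes as the mean degree grows. Shared membership then does no better than guessing, and ACE escapes this fate only through auxiliary archetypes (proof in Appendix C).

**Worst-case error.** For a typed graph and a balanced naming, minimize the error over $K$, compositions, and monotone rules. Let $\varepsilon_{\rm mon}(r,s)$ be the supremum of this minimum over all typed graphs. Define $\varepsilon_{\rm ACE}(r,s)$ and $\varepsilon_{\rm Had}(r,s)$ in the same way, using only the ACE rule or only the Hadamard rule.

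**Theorem 3.4** (Optimality of complement channels)**.** *For all $r\ge2$ and $s\ge1$, with $n=sr$,*

$$
\frac89\cdot\frac{r-1}{2n}\ \le\ \varepsilon_{\rm mon}(r,s)\ \le\ \varepsilon_{\rm ACE}(r,s)\ \le\ \frac{r-1}{2n},
\qquad
\varepsilon_{\rm Had}(r,s)=1-\frac1r. \tag{4}
$$

*If $s=1$ or $r=2$, then $\varepsilon_{\rm mon}(r,s)=\varepsilon_{\rm ACE}(r,s)=\frac{r-1}{2n}$. For every fixed $s$, both quantities tend to $\frac1{2s}$ as $r\to\infty$.*

The case $s=1$ rests on a sharp inequality about rankings. If two voters independently draw rankings of $n$ alternatives from any common distribution, then on average at most $(n+1)/2$ alternatives are Pareto optimal (see Appendix D).

## 4 RESULTS & DISCUSSION

Table 1: Best accuracy $1-\varepsilon$ that can be guaranteed on all typed graphs, with auxiliary archetypes allowed (Theorem 3.4).

| Rule | $s=1$ | $r=2$ | $s$ fixed, $r\to\infty$ |
|---|---|---|---|
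| Hadamard | $\frac1r$ | $\frac12$ | $0$ |
| ACE | $\frac12+\frac1{2r}$ | $1-\frac1{4s}$ | $1-\frac1{2s}$ |
| Best monotone rule | $\frac12+\frac1{2r}$ | $1-\frac1{4s}$ | $1-\frac1{2s}$ |

**Room for improvement.** In each regime of Table 1, the complement term supplies the entire worst-case gain that monotonicity permits. Replacing it by another distance or by a learned decoder cannot improve the guarantee while (M1) and (M2) hold.

**A network on which monotonicity is the obstacle.** Let $V=[g]^r$, and join two nodes by an edge of type $a$ when they differ only in coordinate $a$. This is a group multiplex. Take $K=r+1$ and $A_a=\{a\}$, and give node $(i_1,\dots,i_r)$ the composition $\mathrm{softmax}(i_1,\dots,i_r,0)$. On an edge of type $a$, we have $D_a=0$ and $D_k>0$ for every $k\ne a$. Hence the rule that returns the unique named maximizer of $e^{-D_k}$ explains every edge. This rule is ACE with the factor $z_{ik}z_{jk}$ deleted, and it satisfies (M2). With the same naming, every rule that also satisfies (M1) has error at least $\frac49(1-\frac1r)-\frac1g$.

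**Archetype budgets.** The ACE study uses $K=9$ in most of its explanation experiments and names archetypes after seven topics. On any group multiplex with seven types, each named by at least one of nine archetypes, equation 2 gives $\mathrm{err}\ge0.31-1/g$. This is not a statement about the citation network in that study, whose nodes need not have ties of every kind. It shows what the same budget can achieve when they do. In general, error $\varepsilon$ on such networks requires $n\ge\frac{4(r-1)}{9(\varepsilon+1/g)}$ named archetypes.

The auxiliary budget is also nearly determined. Consider a $d$-regular graph with random types. The value $\frac{r-1}{2n}$ lies at least $1/4$ below $1-1/r$. By Theorem 3.3(3) and a union bound over $K\le N$, with high probability ACE needs $K=\Omega(d/\log d)$ to reach it. Theorem 3.2 reaches it with $K=n+2d+1$.

**Explanation as a cut problem.** For two random types, Theorems 3.2 and 3.3(1) match on every graph of large mean degree. With high probability, the best monotone error is $\frac12\phi_{2s}$ up to an additive $\psi(n)$. For $s=1$, this is half the fraction of edges missed by a maximum cut.

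**Fit and explanation.** Let the graph be $2s$-colorable and let $K\ge n+2N-1$. By Theorem 3.2, every assignment of types to its edges is the explanation given by some ACE model of likelihood arbitrarily close to one. In this regime, a nearly perfect fit is no evidence that the explanation is right.

## 5 CONCLUSION & LIMITATIONS

Monotone edge explanations have an unavoidable worst-case error of order $r/n$. With balanced names, ACE attains the optimum to within a factor of $9/8$, and exactly when $s=1$ or $r=2$. We have not determined the exact constant when $r\ge3$ and $s\ge2$. The lower bounds concern attribution to one archetype whose meaning is the same throughout the graph, and do not cover arbitrary classifiers applied to the whole allocation vector. The construction uses the true types and places compositions near the boundary of the simplex. We make no claim that regularized training finds it or that it generalizes to unseen edges.

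## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper uses no data or experiments. Appendices A–D contain the proofs and state the external results on which they rely.

## A MONOTONE RULES AND RANKINGS

A *ranking* is a linear order on $A$. Let $\pi_i$ list the named archetypes by decreasing $z_{ik}$, with ties ordered arbitrarily. The *frontier* $F(\pi,\sigma)$ consists of the archetypes $k\in A$ such that no archetype precedes $k$ in both $\pi$ and $\sigma$. Type $a$ is *blocked* at $(\pi,\sigma)$ if $F(\pi,\sigma)\cap A_a=\emptyset$.

**Lemma A.1** (Unanimity)**.** *A monotone rule satisfies $\alpha(\mathbf z_i,\mathbf z_j)\in F(\pi_i,\pi_j)\cup\{\bot\}$. In particular, it does not explain an edge whose type is blocked.*

*Proof.* Suppose that the output is $k$ and that $l$ precedes $k$ in both rankings. Raise $k$ at the first endpoint until its membership equals that of $l$, and then do the same at the second. By (M1) the output is still $k$, which contradicts (M2). □

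For distinct types $a,b$, let $T_{ab}(\pi)$ be the first element of $A_a\cup A_b$ in $\pi$. If it belongs to $A_b$, it precedes all of $A_a$. Therefore

$$
T_{ab}(\pi)=T_{ab}(\sigma)\in A_b\quad\Longrightarrow\quad a\text{ is blocked at }(\pi,\sigma). \tag{5}
$$

**Lemma A.2** (Blocking within groups)**.** *For each type $a$, let $\pi^a,\sigma^a$ be random rankings that are independent and identically distributed given a finite-valued variable $\Gamma_a$. Suppose that the unconditional law of $\pi^a$ is the same for every $a$. Then*

$$
\frac1r\sum_{a=1}^r\mathbb P\big(a\text{ is blocked at }(\pi^a,\sigma^a)\big)\ \ge\ \beta_r\,\frac{r-1}{2n}.
$$

*Proof.* Define

$$
U_a=\mathbb P(a\text{ is blocked}\mid\Gamma_a,\pi^a),\qquad
J_a(\pi)=\#\{b\ne a:T_{ab}(\pi)\in A_b\}.
$$

When the types are ordered by their first appearance in $\pi$, exactly $J_a(\pi)$ of them come before $a$. Thus $J_1(\pi),\dots,J_r(\pi)$ is a permutation of $0,\dots,r-1$. Since the $\pi^a$ have a common law,

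$$
\sum_a\mathbb E\sqrt{J_a(\pi^a)}=\sum_{j=1}^{r-1}\sqrt j. \tag{6}
$$

Fix $b\ne a$ and $k\in A_b$. On the event $T_{ab}(\pi^a)=k$, equation 5 gives, almost surely,

$$
U_a\ \ge\ \mathbb P\big(T_{ab}(\sigma^a)=k\mid\Gamma_a\big)=\mathbb P\big(T_{ab}(\pi^a)=k\mid\Gamma_a\big)>0.
$$

With the convention $0/0=0$, it follows that $\mathbb E[\mathbf 1\{T_{ab}(\pi^a)=k\}/U_a]\le1$. Summing over $k$, $b$, and $a$ yields

$$
\sum_a\mathbb E\,\frac{J_a(\pi^a)}{U_a}\ \le\ \sum_a\sum_{b\ne a}|A_b|=(r-1)n.
$$

By equation 6 and the Cauchy–Schwarz inequality,

$$
\Big(\sum_{j=1}^{r-1}\sqrt j\Big)^2\le(r-1)\,n\sum_a\mathbb E\,U_a.
$$

Dividing by $r(r-1)n$ proves the lemma. □

*Proof of Theorem 3.1.* Let $\Gamma_a$ be a uniformly chosen clique of type $a$, and let $\pi^a,\sigma^a$ be the rankings of two independent uniform members. Each member is uniform on $V$, so Lemma A.2 applies. The two members coincide with probability $1/g$, and otherwise form a uniform edge of type $a$. All types have equally many edges. By Lemma A.1, the average blocking probability is therefore at most $\mathrm{err}+1/g$, which proves equation 2.

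Direct substitution gives $\beta_2=1$. Finally, $(2j+1)^2\ge4j(j+1)$ implies

$$
\sqrt j\ \ge\ \tfrac23\big(j\sqrt{j+1}-(j-1)\sqrt j\big).
$$

Summing gives $\sum_{j=1}^{r-1}\sqrt j\ge\frac23(r-1)\sqrt r$, and hence $\beta_r\ge8/9$. □

## B PROOF OF THE CONSTRUCTION

We first show that edge lengths can be varied independently. The starting configuration follows the orthogonal construction of Maehara & Rödl (1990).

**Lemma B.1** (Independent edge lengths)**.** *Let $H$ be a finite graph of degeneracy at most $\Delta$, where $\Delta\ge1$. There is $0<\delta<1$ such that every assignment of numbers in $[1-\delta,1+\delta]$ to its edges is realized as the squared distances $\|\mathbf w_i-\mathbf w_j\|_2^2$ of points in $\mathbb R^{2\Delta}$.*

*Proof.* Order the nodes so that each has at most $\Delta$ earlier neighbors. Choose each $\mathbf w_i$ to have squared norm $1/2$, to be orthogonal to its earlier neighbors, and to lie outside every span of at most $\Delta-1$ earlier vectors. This is possible because orthogonality leaves a subspace of dimension at least $\Delta$, which finitely many subspaces of smaller dimension cannot cover. Every edge now has squared length one, and any set of at most $\Delta$ of the vectors is linearly independent.

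It follows that $\mathbf w_i$ and its earlier neighbors are linearly independent. So are the differences $\mathbf w_i-\mathbf w_j$ over those neighbors $j$. We can therefore give the quantities $2\langle\mathbf w_i-\mathbf w_j,\dot{\mathbf w}_i-\dot{\mathbf w}_j\rangle$ arbitrary values on the edges, by solving for $\dot{\mathbf w}_1,\dot{\mathbf w}_2,\dots$ in turn. The map from points to squared edge lengths thus has a surjective derivative. By the submersion theorem, its image contains a neighborhood of the all-ones vector. □

*Proof of Theorem 3.2.* Let $H=(V,E)$. For the final assertion of the theorem, instead let $H$ be the complete graph on $V$, which has degeneracy $N-1$. Take $\delta$ from Lemma B.1.

**Channel scores.** Put $\tau=K/(K-1)$ and

$$
\Psi_\rho(x,y)=x+y-\sqrt{\rho-\tau(x-y)^2}.
$$

We will construct vectors $\mathbf h_i\in\mathbb R^K$ with equal coordinate sums. For $L>0$ and a threshold $\vartheta$, set $\mathbf z_i=\mathrm{softmax}(L\mathbf h_i)$ and $\gamma_i=\log\sum_ke^{Lh_{ik}}-L\vartheta/2$. Then $\mathbf b_{ij}=L(\mathbf h_i-\mathbf h_j)$, and equation 1 becomes

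$$
\log\lambda_{ij,k}=L\big(\Psi_{\rho_{ij}}(h_{ik},h_{jk})-\vartheta\big),\qquad \rho_{ij}=\|\mathbf h_i-\mathbf h_j\|_2^2. \tag{7}
$$

We call $\Psi_{\rho_{ij}}(h_{ik},h_{jk})$ the *score* of channel $k$. A channel with the strictly largest score has allocation tending to one as $L\to\infty$. We first choose the named coordinates and target values for the $\rho_{ij}$, and then meet the targets with auxiliary coordinates.

**Classes and blocks.** Index the named archetypes by $(t,a)\in[s]\times[r]$, with $(t,a)\in A_a$. The archetypes with first index $t$ form *block* $t$. Index the $2s$ classes, some possibly empty, by $(t,+)$ and $(t,-)$. Write $t(u)$ for the first index of class $u$.

Call an edge within a class *favored* if it has type $r$ in a $+$ class or type $1$ in a $-$ class. Each edge within a class is favored under exactly one cyclic renumbering of the types. We may therefore assume that at least a fraction $1/r$ of these edges are favored.

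Assign a block $B(u,v)$ to each pair of distinct classes. If $t(u)=t(v)$, assign that block. Otherwise assign the smaller of $t(u),t(v)$ when the signs agree, and the larger when they differ. The pairs assigned to block $t$ form a spanning tree on the classes. Indeed, $(t,+)$ is joined to $(t,-)$, and every other class is joined to exactly one of these two.

**Selecting the block.** Give the classes distinct even integers $y_u$, and put $Y=3+\max_u|y_u|$. For a large number $R$, let $\xi=\tau/(2R)$ and

$$
x_{u,t}=y_u+(1-4\xi y_u)\,\mathbf 1\{t=t(u)\}.
$$

For bounded $x,y$, fixed $\nu>0$, and $\rho=R^2/\nu^2$,

$$
\Psi_\rho(x,y)=-\sqrt\rho+x+y+\nu\xi(x-y)^2+O(\xi^3).
$$

Fix distinct classes $u,v$ and write $d=y_u-y_v$. We compare the values $\Psi_\rho(x_{u,t},x_{v,t})$ across $t$, after subtracting the common term $y_u+y_v-\sqrt\rho$.

If $t(u)=t(v)$, that block has value $2+O(\xi)$ and all others have value $O(\xi)$. In this case put $\bar\rho_{uv}=R^2$.

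If $t(u)\ne t(v)$, blocks $t(u)$ and $t(v)$ have the respective values

$$
1-4\xi y_u+\nu\xi(d+1)^2+O(\xi^2),\qquad 1-4\xi y_v+\nu\xi(d-1)^2+O(\xi^2),
$$

and all others have value $O(\xi)$. The two displayed values differ by $4\xi d(\nu-1)+O(\xi^2)$. Since $d\ne0$, one of the two choices $\bar\rho_{uv}=(1\pm\delta/4)R^2$ makes $B(u,v)$ the strict winner for all large $R$.

For $t=B(u,v)$, the difference $b=x_{u,t}-x_{v,t}$ tends to $d$ or to $d\pm1$ as $R\to\infty$. These limits are nonzero because $d$ is even and nonzero. Define

$$
\theta(b,\rho)=\frac{\tau b}{\sqrt{\rho-\tau b^2}},\qquad\theta_{uv}=\theta(b,\bar\rho_{uv})=-\theta_{vu}.
$$

Then $0<|\theta_{uv}|<1$ for large $R$. Now fix $R$ so large that all these conclusions hold, that $|4\xi y_u|<1$ for every $u$, and that

$$
4Y^2(n+n^2)\le\frac{\delta R^2}{3},\qquad
\sqrt{(1+\delta)R^2-4\tau Y^2}-R\sqrt{1+\delta/3}>4Y. \tag{8}
$$

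**Selecting the type.** The partial derivatives of $\Psi_\rho$ in $x$ and $y$ are $1+\theta$ and $1-\theta$, with $\theta=\theta(x-y,\rho)$. Because the pairs assigned to block $t$ form a spanning tree, there are nonzero numbers $f_{u,t}$ with $f_{(t,+),t}=1$ and

$$
(1+\theta_{uv})f_{u,t}+(1-\theta_{uv})f_{v,t}=0\quad\text{whenever }B(u,v)=t. \tag{9}
$$

The two numbers $f_{u,t},f_{v,t}$ in equation 9 have opposite signs. For a node $i$ in class $u$, set

$$
h_{i,(t,a)}=x_{u,t}+\epsilon f_{u,t}\,a-\epsilon^2Ma^2,
$$

where $M$ and $\epsilon>0$ are chosen below.

Consider an edge $ij$ between distinct classes $u,v$, and let $t=B(u,v)$. Give it the target $\rho_{ij}=\bar\rho_{uv}+\epsilon\zeta_{ij}$. In the Taylor expansion of its scores in $\epsilon$, equation 9 cancels the first-order dependence on $a$. Hence

$$
\Psi_{\rho_{ij}}(h_{i,(t,a)},h_{j,(t,a)})
=C_{ij}(\epsilon)+\epsilon^2\big[P_{uv}\zeta_{ij}\,a-(2M-Q_{uv})a^2\big]+O(\epsilon^3), \tag{10}
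$$

where $C_{ij}(\epsilon)$ does not depend on $a$, and

$$
P_{uv}=(f_{u,t}-f_{v,t})\,\partial_\rho\theta,\qquad
Q_{uv}=\tfrac12(f_{u,t}-f_{v,t})^2\,\partial_b\theta.
$$

The derivatives are evaluated at $(b,\bar\rho_{uv})$. We have $P_{uv}\ne0$, because $f_{u,t}\ne f_{v,t}$ and $b\ne0$. Fix $M$ with $2M>Q_{uv}$ for all pairs, and put

$$
\zeta_{ij}=\frac{2a_{ij}(2M-Q_{uv})}{P_{uv}}.
$$

The bracket in equation 10 then equals $(2M-Q_{uv})\big(a_{ij}^2-(a-a_{ij})^2\big)$, which is uniquely maximized at $a=a_{ij}$. Block $t$ is the strict winner at $\epsilon=0$. Hence, for small $\epsilon$, channel $(t,a_{ij})$ has the strictly largest named score.

On an edge within class $u$, use the target $\rho_{ij}=R^2$. The named scores are $2h_{ik}-R$. For small $\epsilon$, their unique maximizer is $(t(u),r)$ in a $+$ class and $(t(u),1)$ in a $-$ class. Every favored edge therefore selects its own type.

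Fix $\epsilon$ so small that these conclusions hold, every edge target lies in $[(1-\delta/3)R^2,(1+\delta/3)R^2]$, and every named coordinate has absolute value at most $Y$. If $H$ is the complete graph, give each non-edge of the original graph the target $(1+\delta)R^2$.

**Auxiliary coordinates.** Let $p=K-n$, and let $S_i$ be the sum of the named coordinates of $\mathbf h_i$. Define its auxiliary coordinates to be

$$
R\mathbf w_i-(S_i/p+T)\mathbf 1_p,
$$

where $\mathbf w_i\in\mathbb R^p$ has sum zero and $T$ is common to all nodes. Every $\mathbf h_i$ then has sum $-pT$, and

$$
\|\mathbf h_i-\mathbf h_j\|_2^2=R^2\|\mathbf w_i-\mathbf w_j\|_2^2+e_{ij},\qquad
e_{ij}=\sum_{k\in A}(h_{ik}-h_{jk})^2+\frac{(S_i-S_j)^2}{p}.
$$

By equation 8, $0\le e_{ij}\le\delta R^2/3$. Thus $(\rho_{ij}-e_{ij})/R^2\in[1-\delta,1+\delta]$ for every target. The sum-zero subspace has dimension $p-1$, which is at least twice the degeneracy of $H$. Lemma B.1 therefore provides vectors $\mathbf w_i$ that meet all targets exactly.

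Increasing $T$ lowers the auxiliary scores without bound and leaves all distances and named scores unchanged. Choose $T$ so that, on every pair, all auxiliary scores are strictly below all named scores. Taking $L$ large in equation 7 proves assertions 1 and 2. Choosing classes that attain $\phi_{2s}$ proves equation 3.

**Generating the graph.** Suppose that $H$ is complete. On an edge, the named scores are at least $-2Y-R\sqrt{1+\delta/3}$. On a non-edge, all scores are at most $2Y-\sqrt{(1+\delta)R^2-4\tau Y^2}$. By equation 8, we can choose $\vartheta$ strictly between these bounds. As $L\to\infty$, the odds tend to infinity on edges and to zero on non-edges. There are finitely many pairs, so the probability of generating $(V,E)$ tends to one. □

## C RANDOM EDGE TYPES

We use two standard results. First, an average of $m$ independent variables in $[0,1]$ exceeds its mean by at least $t$ with probability at most $e^{-2mt^2}$, and the same bound holds for the lower tail (Hoeffding, 1963). For $t=\psi(p)$, this probability is

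$$
e^{-N}(220\,p\,\bar d)^{-Np}. \tag{11}
$$

Second, $M$ real polynomials of degree at most $D$ in $v\le M$ variables have at most $(8eDM/v)^v$ sign patterns in $\{-,0,+\}^M$ (Warren, 1968; Goldberg & Jerrum, 1995).

*Proof of Theorem 3.3.* **Monotone rules.** Fix a ranking at every node. Let $W_a$ be the fraction of all edges, regardless of their types, at which $a$ is blocked. The fraction of edges whose own type is blocked is an average of independent indicators with mean $\frac1r\sum_aW_a$. There are $(n!)^N\le n^{Nn}$ assignments of rankings. By equation 11, a union bound, and Lemma A.1, with probability at least $1-e^{-N}$ all compositions and all monotone rules satisfy

$$
\mathrm{err}\ \ge\ \frac1r\sum_aW_a-\psi(n). \tag{12}
$$

For $a\ne b$, the value $T_{ab}(\pi_i)$ divides the nodes into at most $2s$ classes. By equation 5, either $a$ or $b$ is blocked at every edge within a class. Hence $W_a+W_b\ge\phi_{2s}$. Averaging over pairs of types proves assertion 1.

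**Shared membership.** The outputs of the Hadamard rule are determined by the signs of

$$
\log z_{ik}+\log z_{jk}-\log z_{il}-\log z_{jl},\qquad ij\in E,\quad k,l\in A.
$$

These are $mn^2\ge Nn$ linear forms in $Nn$ variables, for any $K$. The rule therefore has at most $(4en\bar d)^{Nn}$ possible output vectors on $E$. Each fixed output vector explains each edge independently with probability at most $1/r$. Equation 11 and a union bound prove assertion 2.

**Complement channels.** For ACE, $\log(\omega_k/\omega_l)=u+\sqrt P-\sqrt Q$. Here $u$ is linear, and $P=D_{ij,l}^2$ and $Q=D_{ij,k}^2$ are nonnegative quadratics in the $NK$ log-memberships. The expression is negative if $u+\sqrt P<0$. Otherwise it has the sign of $(u^2+P-Q)+2u\sqrt P$.

The sign of any expression $x+y\sqrt P$ is determined by the signs of $x$, $y$, $P$, and $x^2-y^2P$. Each comparison of two channels is thus determined by the signs of five polynomials,

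$$
u,\quad P,\quad u^2-P,\quad u^2+P-Q,\quad (u^2+P-Q)^2-4u^2P.
$$

Apply the sign-pattern bound with $M=5mK^2$, $D=4$, and $v=NK$. It gives at most $(80eK\bar d)^{NK}\le(220K\bar d)^{NK}$ output vectors. The same union bound proves assertion 3. □

## D SHARP WORST-CASE CONSTANTS

For a balanced naming, let $\varepsilon_0(r,s)$ be the infimum, over all distributions of rankings, of the expected fraction of types blocked at two independent draws. Lemma A.2 with constant $\Gamma_a$ gives

$$
\varepsilon_0(r,s)\ \ge\ \beta_r\,\frac{r-1}{2n}. \tag{13}
$$

The next two lemmas remove the factor $\beta_r$ when $s=1$ and when $r\to\infty$.

**Lemma D.1** (Frontier of two independent rankings)**.** *If $\pi,\sigma$ are independent and identically distributed rankings of $n$ objects, then $\mathbb E|F(\pi,\sigma)|\le(n+1)/2$. In particular, $\varepsilon_0(r,1)\ge\frac{r-1}{2r}$.*

*Proof.* For a fixed ranking $\pi$, let $d_k(\pi)$ be the probability that $k\in F(\pi,\sigma')$ for a fresh draw $\sigma'$. Almost surely, both $d_k(\pi)$ and $d_k(\sigma)$ are positive for every $k\in F(\pi,\sigma)$. Define

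$$
X=\sum_{k\in F(\pi,\sigma)}\left(\frac1{d_k(\pi)}+\frac1{d_k(\sigma)}\right).
$$

Conditioning on $\pi$ gives $\mathbb E[\mathbf 1\{k\in F(\pi,\sigma)\}/d_k(\pi)]\le1$, and the same holds with $d_k(\sigma)$. Hence $\mathbb EX\le2n$.

Now fix $\pi,\sigma$ in the support, and list their frontier as $k_1,\dots,k_f$ in the order of $\pi$. The ranking $\sigma$ orders these objects in reverse, since none precedes another in both rankings.

For $j<f$, let $p$ be the probability that a fresh ranking places $k_{j+1}$ before $k_j$. Since $\pi$ places $k_j$ first, $k_{j+1}$ can lie in $F(\pi,\sigma')$ only if $\sigma'$ reverses this pair. Thus $d_{k_{j+1}}(\pi)\le p$. In the same way, $d_{k_j}(\sigma)\le1-p$. Therefore

$$
\frac1{d_{k_{j+1}}(\pi)}+\frac1{d_{k_j}(\sigma)}\ \ge\ \frac1p+\frac1{1-p}\ \ge\ 4.
$$

These $f-1$ pairs use every term of $X$ except $1/d_{k_1}(\pi)$ and $1/d_{k_f}(\sigma)$, each of which is at least one. Thus $X\ge4f-2$, and taking expectations gives $\mathbb Ef\le(n+1)/2$. When $s=1$, we have $n=r$, and exactly $r-f$ types are blocked. □

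Equality holds for the uniform distribution on a ranking and its reverse.

**Lemma D.2** (Many types)**.** *For every fixed $s$, $\liminf_{r\to\infty}\varepsilon_0(r,s)\ge\frac1{2s}$.*

*Proof.* Draw $M\ge2s+1$ independent rankings from any distribution. For each type $a$, let $H_a$ be the graph on $[M]$ that joins two indices when $a$ is not blocked at their rankings.

For $a\ne b$, any $2s+1$ rankings include two with the same value of $T_{ab}$. By equation 5, no set of $2s+1$ indices is a clique in both $H_a$ and $H_b$. Hence at most $\binom M{2s+1}$ of the graphs $H_a$ contain a clique of that size.

By Turán's theorem, each remaining graph has at most $(1-\frac1{2s})M^2/2$ edges. It therefore misses at least a fraction $\frac1{2s}-\frac1M$ of all pairs. Taking expectations gives

$$
\varepsilon_0(r,s)\ \ge\ \left(1-\frac1r\binom M{2s+1}\right)\left(\frac1{2s}-\frac1M\right).
$$

Let $r\to\infty$ and then $M\to\infty$. □

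*Proof of Theorem 3.4.* The ACE rule is monotone, so Theorem 3.2 gives $\varepsilon_{\rm mon}\le\varepsilon_{\rm ACE}\le\frac{r-1}{2n}$.

For the lower bound, take the complete graph on $N$ nodes and fix types for which equation 12 holds. Given any compositions, draw two nodes independently and uniformly. Their rankings are independent and identically distributed. The nodes coincide with probability $1/N$ and otherwise form a uniform edge. Hence $\frac1r\sum_aW_a\ge\varepsilon_0(r,s)-1/N$, and all monotone rules have

$$
\mathrm{err}\ \ge\ \varepsilon_0(r,s)-\frac1N-\psi(n).
$$

Since $\bar d=N-1$, the last two terms vanish as $N\to\infty$. Thus $\varepsilon_{\rm mon}\ge\varepsilon_0$. Equation 13 now gives the factor $8/9$ and the exact value for $r=2$. Lemma D.1 gives the exact value for $s=1$, and Lemma D.2 gives the limit as $r\to\infty$.

Finally, Theorem 3.3(2) on growing complete graphs gives $\varepsilon_{\rm Had}\ge1-1/r$. For the reverse inequality, give all nodes the same composition, whose unique largest part is named after the most frequent type. The Hadamard rule then explains at least a fraction $1/r$ of the edges. □
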